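# The Statistical Price of Levelling Down on the Fairness–Accuracy Frontier

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner chooses one predictor for several groups, has a convex preference over their risks, and observes $n$ samples from each. We characterize her minimax regret, up to constant factors, for any model class and bounded loss satisfying two mild richness conditions. If her preference ever favors raising a group's risk, as it may on the group-skewed part of the fairness–accuracy frontier, the minimax regret equals the rate of uniform convergence. Such preferences, and equalized-loss constraints, are therefore unlearnable in some problems whose entire Pareto frontier is easy to learn. If the preference respects the Pareto order, the regret equals the minimax rate for a single group when the preference is smooth, and gains a dimension-free square-root term when it has a kink. For Gaussian linear regression we give an instance-wise formula that holds for welfare weights of either sign. It produces the rates $d/n$, $(d/n)^{2/3}$ and $(d/n)^{1/2}$.

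## 1 Introduction

A lender who scores all applicants with one model can narrow the gap between two groups' errors in two ways. She can serve the worse-off group better at the other's expense. Or she can *level down*, accepting larger errors for both groups in return for a smaller gap. Liang, Lu, Mu and Okumura (2024) show that the fairness–accuracy (FA) frontier contains only tradeoffs of the first kind when the population is *group-balanced*. When it is *group-skewed*, the frontier has an additional arc of the second kind.

Fallah, Jordan and Ulichney (2025) ask how closely a planner can approach this frontier from finite data. They obtain minimax rates for linear regression when the objective is a nonnegatively weighted average of two risks. These objectives trace the frontier only under group balance, and the authors leave broader model classes open. What is the cost of estimation for a general model class? How does it depend on the planner's attitude to inequality? Is the skewed arc harder to reach than the rest of the frontier?

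We answer these questions in terms of two single-group quantities. Let $\mathfrak L$ be the minimax excess risk of ordinary learning from $n$ samples at confidence $1-\delta$. Let $\mathfrak R$ be the worst-case Rademacher complexity of the loss class, which measures uniform convergence. Put $\eta=\log(1/\delta)/n$. For a fixed number of groups and $\delta\le 1/n$, the minimax regret of a convex preference $W$ is

$$
\mathfrak M_W\asymp
\begin{cases}
\mathfrak L & \text{if } W \text{ respects the Pareto order and is smooth},\\
\mathfrak L+\sqrt\eta & \text{if } W \text{ respects the Pareto order and has a kink},\\
\mathfrak R+\sqrt\eta & \text{if } W \text{ violates the Pareto order anywhere}.
\end{cases}
$$

Our main finding is the third line. Uniform convergence is a standard sufficient condition in fair learning, although ordinary learning does not need it (Shalev-Shwartz et al., 2010). We show that any willingness to level down makes it necessary, at the exact rate. The same is true of an equalized-loss constraint.

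Second, fairness that respects the Pareto order costs almost nothing. One menu of fitted models is rate-optimal for all preferences in the first two lines at once. On robustly group-balanced populations, the same menu also serves FA preferences that violate the Pareto order. The distinction between balance and skew is thus statistical as well as geometric.

Third, these effects appear inside the Gaussian linear model of Fallah et al. We give a formula for the local minimax risk around an arbitrary population. Once one welfare weight is negative, their rate $d/n$ can deteriorate to $\sqrt{d/n}$, even with known covariances.

### 1.1 Related work

Liu and Molinari (2024) and Auerbach et al. (2024) develop asymptotic inference for the FA frontier. Donini et al. (2018) and Khalili et al. (2023) prove finite-sample guarantees for parity constraints by assuming uniform convergence. We prove a converse for equalized loss. Cousins (2021) studies power means of group risks. He shows that they are learnable whenever the underlying problem is, provided that the problem is realizable or its learnability implies uniform convergence.

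Mixing the solutions of weighted problems is a known device. The closest precedent is Alabi, Immorlica and Kalai (2018), who reduce Lipschitz objectives of group losses to linear ones with polynomial overhead. They also distinguish nondecreasing objectives, noting that negative weights can be computationally hard. Our reduction loses only a constant factor and preserves fast rates, and our lower bounds are information-theoretic. Square-root lower bounds for the worst-group objective are known in particular models (Haghtalab et al., 2022; Soma et al., 2022). Wegel et al. (2025) and Sun et al. (2026) obtain fast rates for related multi-objective problems under curvature or Bernstein conditions. We derive the variance bound we need from the minimax rate itself, in the spirit of the converses of Lee et al. (1998) and van Erven et al. (2015).

Section 2 sets up the problem. Section 3 treats preferences that level down, Section 4 treats those that do not, and Section 5 treats the linear model. Proofs are in Appendix A.

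## 2 Framework

Fix $K\ge2$ groups, a model class $\mathcal H$, an observation space $\mathcal Z$ and a loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$. As in Liang et al., the planner may randomize. A *predictor* $f$ is a finitely supported lottery over $\mathcal H$, and $\ell(f,z)$ is its expected loss. For a distribution $Q$ on $\mathcal Z$, write
$$R_Q(f)=\mathbb E_Q\,\ell(f,Z),\qquad \mathrm{ex}_Q(f)=R_Q(f)-\inf_h R_Q(h).$$
A *population* is a tuple $P=(P_1,\dots,P_K)$. Its risk vector is $\mathbf R(f)=(R_g(f))_{g\le K}$, where $R_g=R_{P_g}$. The feasible set $\mathcal E(P)$ is the closure of the set of risk vectors. We make the usual measurability assumptions.

### 2.1 Fairness–accuracy preferences

**Definition 1.** A *preference* is a convex cost $W:\mathbb R^K\to\mathbb R$ that, on $[0,1]^K$, is nonconstant and does not decrease when all risks rise by the same amount. It is

- *Paretian* if it is nondecreasing in each coordinate on $[0,1]^K$;
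- *smooth* if it has a Lipschitz gradient on $[0,1]^K$;
- *kinked* if it has two linearly independent subgradients at some point of $(0,1)^K$.

The leading example is
$$W_\mu(e)=\tfrac12(e_1+e_2)+\mu|e_1-e_2|.$$
It is smooth and Paretian at $\mu=0$. It is kinked and Paretian for $0<\mu\le\frac12$, where $\mu=\frac12$ is the Rawlsian planner. It is not Paretian for $\mu>\frac12$. With the penalty $\mu(e_1-e_2)^2$ instead, the preference is smooth, and it is Paretian exactly when $\mu\le\frac14$.

### 2.2 The planner's estimation problem

An estimator, possibly randomized, receives $n$ independent observations from each group and returns a predictor $\widehat f$. Its *regret* is
$$W(\mathbf R(\widehat f))-\min_{e\in\mathcal E(P)}W(e).$$

Let $\mathfrak M_W$ be the infimum of the numbers $\epsilon$ such that some estimator has regret at most $\epsilon$, with probability at least $1-\delta$, under every population. Define $\mathfrak L$ in the same way for the excess risk $\mathrm{ex}_Q(\widehat f)$, given $n$ observations from a single arbitrary $Q$. With independent uniform signs $\xi_i$, let
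$$\mathfrak R=\sup_{z_1,\dots,z_n}\mathbb E\sup_{h}\frac1n\sum_{i=1}^n\xi_i\,\ell(h,z_i),\qquad \eta=\frac{\log(1/\delta)}n .$$

### 2.3 Assumptions and notation

**Assumption 1 (irreducible loss).** There are observations $o_0,o_1$ with $\ell(h,o_0)=0$ and $\ell(h,o_1)=1$ for all $h$.

These observations play the role of the noise variances in the linear model: they allow one group to be harder to predict than another. In regression they are observations with zero covariates. They can be adjoined to any problem.

**Assumption 2 (conflict).** There are observations $z,z'$ and a number $\chi>0$ with
$$\inf_h\{\ell(h,z)+\ell(h,z')\}\ge\inf_h\ell(h,z)+\inf_h\ell(h,z')+\chi .$$

This says that some pair of individuals disagree about which model is best.

Both assumptions are in force in Sections 3 and 4. There we take $n\ge3$ and
$$\log n\le\log(1/\delta)\le c_0n$$
for a small constant $c_0$. The constants $c_0,c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $K$, $W$ and $\chi$ unless stated otherwise. They do not otherwise depend on $\mathcal H$ or $\ell$. The point mass at $z$ is written $[z]$.

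## 3 Estimation with Non-Paretian Preferences

**Theorem 1.** *If the preference $W$ is not Paretian, then $\mathfrak M_W\asymp\mathfrak R+\sqrt\eta$.*

The upper bound is the standard analysis of the plug-in estimator. The lower bound follows from a statement about the feasible set that involves no preference.

**Proposition 1.** *Let $e\in(0,1)^K$, and let $\lambda\in\mathbb R^K$ have both a negative and a positive coordinate. For every estimator there is a population with $e\in\mathcal E(P)$ under which, with probability greater than $\delta$,*
$$\lambda\cdot(\mathbf R(\widehat f)-e)\ge c\,(\mathfrak R+\sqrt\eta).$$
*Here $c$ and $c_0$ depend only on $e$, $\lambda$ and $\chi$.*

See Appendix A.2 for the proofs. The planner may be told the target $e$ and promised that it is feasible, and she still cannot implement it. Weights of opposite signs cancel whatever the two groups have in common, including any curvature that makes ordinary learning fast. What remains is the task of finding a model whose losses separate the groups.

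**Corollary 1.** *Let $K=2$ and $c>0$ be small enough, depending only on $\chi$. For every estimator there is a population in which $(\frac12,\frac12)$ is feasible and, with probability greater than $\delta$,*
$$\max\Big\{\tfrac12\big(R_1(\widehat f)+R_2(\widehat f)\big)-\tfrac12,\ \big|R_1(\widehat f)-R_2(\widehat f)\big|\Big\}\ge c\,(\mathfrak R+\sqrt\eta).$$

This is Proposition 1 with $e=(\frac12,\frac12)$ and $\lambda=(-1,2)$. An estimator for the equalized-loss problem must either lose accuracy or violate the constraint at the rate of uniform convergence.

**Learnability.** Take $\delta=1/n$. Theorem 1 shows that a non-Paretian preference is learnable if and only if $\mathfrak R\to0$. This holds exactly when the loss class has finite fat-shattering dimension at every scale (Alon et al., 1997). The equivalence of learnability and uniform convergence, which fails for one group, is restored for every planner who would level down.

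**Allocation of the sampling budget.** In the proof, only the distribution of a negatively weighted group is unknown. Unlimited data from the other groups would not help. For $W_\mu$, the bottleneck in this construction is the sample from the *better-off* group.

## 4 Estimation with Paretian Preferences

### 4.1 The optimal estimator

Put $\varepsilon=\mathfrak L+\eta$. Let $\mathsf A$ be a single-group estimator with excess risk at most $\varepsilon$ at confidence $1-\delta$. For $\lambda$ in the probability simplex, write $P_\lambda=\sum_g\lambda_gP_g$ and $\mathrm{ex}_\lambda=\mathrm{ex}_{P_\lambda}$. Set $T=4K+4$, $m=\lfloor n/(2T)\rfloor$ and $a=m/(2n)$.

1. Split each group's sample into $T$ blocks of size $m$ and a hold-out set of size at least $n/2$.
2. For each block and each simplex point $\lambda$ with $n\lambda\in\mathbb Z^K$, simulate $n$ draws from $aP_\lambda+(1-a)[o_0]$, using each observation at most once in that simulation. Use $o_0$ if the block runs out. Run $\mathsf A$ on these draws, and let $\mathcal M$ be the menu of all outputs.
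3. Return the mixture $\widehat f$ of elements of $\mathcal M$ that minimizes $W(\widehat{\mathbf R}(f))$, where $\widehat{\mathbf R}$ is the vector of hold-out risks.

**Theorem 2.** *If the preference $W$ is Paretian, then $\mathfrak L\lesssim\mathfrak M_W\lesssim\mathfrak L+\sqrt\eta$. If $W$ is also smooth, then $\mathfrak M_W\asymp\mathfrak L$. If it is kinked, then $\mathfrak M_W\asymp\mathfrak L+\sqrt\eta$. The estimator above attains these upper bounds.*

The menu does not depend on $W$, and the upper bounds hold on a single event. The planner may therefore choose her preference after seeing the data.

The proof is in Appendix A.3. The smooth case is the delicate one. Hold-out risks are accurate only to order $\sqrt\eta$, whereas $\mathfrak L$ may be of order $\eta$. The next lemma closes this gap without any assumption on the shape of the loss.

**Lemma 1.** *For every distribution $Q$, all predictors $f,f'$ and every $\alpha\in(0,1]$,*
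$$\sqrt{\eta\,\mathrm{Var}_Q\big(\ell(f,Z)-\ell(f',Z)\big)}\le\frac{8\varepsilon}{\sqrt\alpha}+4\sqrt\alpha\,\big(\mathrm{ex}_Q(f)+\mathrm{ex}_Q(f')\big).$$

### 4.2 Group balance

Let $K=2$. A preference *respects FA dominance* if $W(p)\le W(e)$ whenever $0\le p\le e$ and $|p_1-p_2|\le|e_1-e_2|$. Every $W_\mu$ with $\mu\ge0$ does. Call a population *$\gamma$-balanced* if, for each group $g$, every predictor with $\mathrm{ex}_{P_g}(f)\le\gamma$ gives group $g$ a weakly lower risk than the other group. This is a robust form of group balance.

**Theorem 3.** *There is a constant $C_K$ with the following property. Let $W$ respect FA dominance, whether or not it is Paretian. On every $C_K\varepsilon$-balanced population, the estimator of Section 4.1 has regret $\lesssim\mathfrak L+\sqrt\eta$ with probability at least $1-\delta$.*

By contrast, the hard populations in Theorem 1 can be chosen group-skewed.

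### 4.3 Examples

The table inserts standard single-group rates, for $n\ge d$, into Theorems 1 and 2.

| Problem | Smooth Paretian | Kinked Paretian | Not Paretian |
|---|---|---|---|
| Least squares | $d/n+\eta$ | $d/n+\sqrt\eta$ | $\sqrt{d/n}+\sqrt\eta$ |
| Convex Lipschitz losses | $\sqrt\eta$ | $\sqrt\eta$ | $\sqrt{d/n}+\sqrt\eta$ |
| Binary classification, VC dimension $d$ | $\sqrt{d/n}+\sqrt\eta$ | $\sqrt{d/n}+\sqrt\eta$ | $\sqrt{d/n}+\sqrt\eta$ |

In the first row, $\mathcal H=[-1,1]^d$ and the observations satisfy $\|x\|_1+|y|\le1$ (see Koltchinskii, 2006, for the fast rate). In the second, $\mathcal H$ is the Euclidean unit ball of $\mathbb R^d$ and an observation is any convex 1-Lipschitz function from $\mathcal H$ to $[0,1]$ (Shalev-Shwartz et al., 2010; Feldman, 2016). Both problems satisfy Assumptions 1 and 2 with $\chi\ge\frac12$. In the third row we adjoin $o_0$ and $o_1$.

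In the infinite-dimensional version of the second row, $\mathfrak R$ stays bounded away from zero. There $W_\mu$ is learnable at rate $\sqrt\eta$ for $\mu\le\frac12$ and is not learnable for any $\mu>\frac12$. The third row shows why the separation cannot be seen in distribution-free binary classification.

## 5 The Linear Model Class

We now take two groups $g\in\{r,b\}$ with
$$X\sim N(0,\Sigma_g),\qquad Y\mid X\sim N(X^\top\beta_g,\sigma_g^2),$$
where $\Sigma_g\succ0$ and $\sigma_g>0$. The sample sizes satisfy $n_g\ge2d+2$. Predictors are deterministic coefficient vectors in the unit ball. The planner minimizes $R_\lambda=\lambda_rR_r+\lambda_bR_b$ under squared loss, where $\lambda_r+\lambda_b=1$ and *either weight may be negative*. Let $\mathrm{ex}(\beta)$ be the excess of $R_\lambda(\beta)$ over its minimum on the ball.

Define
$$V=\sum_g\frac{\lambda_g^2\sigma_g^2}{n_g}\Sigma_g,\qquad A_t=\sum_g\lambda_g\Sigma_g+tI_d .$$
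For $t\ge0$ with $A_t\succ0$, define the Lagrangian gap
$$\mathrm{gap}(t)=\min_{\|\beta\|\le1}R_\lambda(\beta)-\min_{\beta\in\mathbb R^d}\{R_\lambda(\beta)+t(\|\beta\|^2-1)\}\ \ge0 .$$
This is the usual duality for trust-region problems (Moré and Sorensen, 1983). Our complexity measure is
$$\kappa(P)=\min_t\ \{\mathrm{gap}(t)+\mathrm{Tr}(VA_t^{-1})\}.\tag{1}$$
Let $\tau$ be the largest of the $d$ eigenvalues summed in this trace at the minimizing $t$.

With known covariances, let $\tilde\beta$ minimize $\sum_g\lambda_g\|\beta-\widehat\beta_g\|^2_{\Sigma_g}$ over the ball, where $\widehat\beta_g$ is the groupwise least-squares estimate and $\|u\|_A^2=u^\top Au$. With unknown covariances, let $\widehat\beta$ minimize the empirical version of $R_\lambda$ over the ball. These extend the two estimators of Fallah et al.

**Theorem 4.** *For every population $P$ as above:*

*(a) $\mathbb E\,\mathrm{ex}(\tilde\beta)\le8\kappa(P)$ and $\mathbb E\,\mathrm{ex}(\widehat\beta)\le CS\kappa(P)$, where $C$ is absolute and $S=1+\max_g\|\Sigma_g\|(1+\|\beta_g\|)^2/\sigma_g^2$.*

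*(b) Form $P'$ from $P$ by drawing $\beta'_g\sim N(\beta_g,\sigma_g^2\Sigma_g^{-1}/n_g)$ independently. Then $\mathbb E\,\kappa(P')\le2\kappa(P)$. Every estimator based on data from $P'$, even one that knows $P$, has average excess risk at least*
$$\frac{\kappa(P)}{300}-\frac{\tau}{10}.$$

The proof is in Appendix A.4. Whenever $\tau\le\kappa(P)/60$, the best average risk within sampling error of $P$ lies between $\kappa(P)/600$ and $16\kappa(P)$. No condition number enters. For nonnegative weights and an interior optimum, taking $t=0$ in (1) recovers the known-covariance rate of Fallah et al.

**Three rates.** Let $n_r=n_b=n$, $\sigma_r^2=1$, $\sigma_b^2=2$, $\Sigma_r=I_d$ and $\Sigma_b=\mathrm{diag}(1,\frac12,\dots,\frac12)$. Let $\beta_r=\beta_b=(\theta,0,\dots,0)$ with $\theta\ge0$. This population is group-skewed, and on the ball $W_{3/2}$ coincides with $R_\lambda$ for $\lambda=(-1,2)$. Direct calculation gives
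$$\mathrm{gap}(t)=\frac{t(1+t-\theta^2)}{1+t}\quad(\theta\le1),\qquad \mathrm{gap}(t)=\frac{(1+t-\theta)^2}{1+t}\quad(\theta\ge1).$$
For $d\ge2$ the trace is of order $d/(nt)$, and $\tau\lesssim\kappa/d$. So for fixed $\theta$ and all $d$ above an absolute constant, the local rate is
$$\sqrt{d/n}\ \ \text{if }\theta<1,\qquad (d/n)^{2/3}\ \ \text{if }\theta=1,\qquad d/n\ \ \text{if }\theta>1 .$$

**Allocation of the sampling budget.** For each $t$, the Cauchy–Schwarz inequality shows that the trace in (1) is minimized by
$$n_g\propto|\lambda_g|\,\sigma_g\,\mathrm{Tr}(\Sigma_gA_t^{-1})^{1/2}.$$
The Neyman-type rule of Fallah et al. thus survives, with absolute weights and $A_t$ in place of the pooled covariance.

## 6 Conclusion

The statistical cost of a fairness objective depends chiefly on whether it respects the Pareto order. Objectives that do are about as easy as prediction for one group. Objectives that do not are as hard as estimating the risk of every model at once.

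Several questions remain. We have not determined the dependence on the number of groups. Paretian preferences that are neither smooth nor kinked are only placed between two rates. Theorems 1–3 allow lotteries, and the deterministic frontier may behave differently.

## Appendix A: Proofs

### A.1 Auxiliary results

Taking $c_0$ small ensures that $n$ is large, $\delta<1/16$ and $1/n\le\eta\le1$. For $a,x\ge0$ with $a+x\le1$, define
$$D(Q,a,x)=aQ+x[o_1]+(1-a-x)[o_0].$$
Under this distribution, $f$ has risk $x+aR_Q(f)$ and excess risk $a\,\mathrm{ex}_Q(f)$.

**Lemma 2 (two points).** *Let $\mathbb P_+,\mathbb P_-$ be laws of the data with $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le\frac12\log(1/\delta)$. Suppose two functions satisfy $L_+(f)+L_-(f)\ge2\gamma$ for all $f$. Then every estimator has $\mathbb P_\pm(L_\pm(\widehat f)\ge\gamma)>\delta$ for at least one sign.*

*Proof.* The Bretagnolle–Huber inequality gives
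$$\mathbb P_+(L_+\ge\gamma)+\mathbb P_-(L_+<\gamma)\ge\tfrac12e^{-\mathrm{KL}}\ge\tfrac12\sqrt\delta>2\delta,$$
and $L_+<\gamma$ implies $L_-\ge\gamma$. ∎

We bound KL divergences by $\chi^2$ divergences. In particular, take two laws on a bounded number of atoms, with masses bounded below and differing by $O(s)$. Their divergence is $O(s^2)$. For such laws, Lemma 2 applies with $s=c\sqrt\eta$.

### A.2 Proofs from Section 3

#### Proof of Proposition 1

Relabel so that $\lambda_1<0<\lambda_2$. Choose $a_1,a_2>0$ with $\lambda_1a_1+\lambda_2a_2=0$ and $a_g\le\frac12\min(e_g,1-e_g)$. Given distributions $Q',Q$ and numbers $q',q\in[0,1]$, set
$$P_1=D(Q',a_1,e_1-a_1q'),\qquad P_2=D(Q,a_2,e_2-a_2q),\qquad P_g=D(Q,0,e_g)\ \ (g>2).$$
Then $e$ is feasible whenever $(q',q)$ lies in the closure of the set of pairs $(R_{Q'}(f),R_Q(f))$. Moreover,
$$\lambda\cdot(\mathbf R(f)-e)=\lambda_2a_2\big[(q'-q)-(R_{Q'}(f)-R_Q(f))\big].\tag{2}$$
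It remains to make the bracket large.

**Case 1: $\mathfrak R\ge400\sqrt\eta$.**

*The family.* Put $\rho=n\mathfrak R\le n/2$. Choose $n$ observations whose unnormalized Rademacher average is at least $\rho/2$. Repeat each 512 times to obtain $z_1,\dots,z_N$, with $N=512n$. Let $\mathcal C\subset[0,1]^N$ be the closure of the convex set of vectors $(\ell(f,z_i))_{i\le N}$.

A sum of 512 independent signs is symmetric, and its mean absolute value is at least $\sqrt{512/2}=16$ by Khintchine's inequality. Jensen's inequality, applied to the absolute values of these sums, gives
$$\mathbb E\max_{v\in\mathcal C}\langle\xi,v\rangle\ge8\rho .$$
The case assumption also gives $4\sqrt N\le\rho/4$.

For $\xi\in\{\pm1\}^N$, let $Q'=Q_\xi$ draw a uniform index $i$ and return $z_i$ if $\xi_i=1$ and $o_0$ otherwise. Let $Q$ be the average of $Q_\xi$ over $\xi$. A predictor with loss vector $v$ has
$$R_Q(f)=\frac{\langle\mathbf 1,v\rangle}{2N},\qquad R_{Q_\xi}(f)-R_Q(f)=\frac{\langle\xi,v\rangle}{2N}.$$
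Let $v^-$ and $v^+$ minimize and maximize $\langle\mathbf 1,v\rangle$ on $\mathcal C$, and let $v^0$ be their midpoint. Set
$$q=\frac{\langle\mathbf 1,v^0\rangle}{2N},\qquad q'=q+\frac{3\rho}{2N}.$$
Both lie in $[0,1]$, and neither depends on $\xi$.

*A good event.* Draw $\xi$ uniformly and then draw the data. Let $J$ be the set of indices drawn for group 1. It has at most $n$ elements and is independent of $\xi$. The loss vector $\widehat v$ of $\widehat f$ is a function of $(\xi_i)_{i\in J}$ and of randomness independent of $\xi$. Consider the five variables
$$\max_{v\in\mathcal C}\langle\xi,v\rangle,\quad \langle\xi,v^-\rangle,\quad\langle\xi,v^+\rangle,\quad \max_{v\in\mathcal C}\sum_{i\in J}\xi_iv_i,\quad\sum_{i\notin J}\xi_i\widehat v_i .$$
Condition on $J$ for the fourth, and on $(J,\widehat v)$ for the fifth. Each variable then has variance at most $N$, by the Efron–Stein inequality. The fourth has mean at most $\rho$, as one sees by padding its points with copies of $o_0$. The second, third and fifth have mean zero.

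By Chebyshev's inequality, with probability at least $11/16$ all five are within $4\sqrt N\le\rho/4$ of their means. We work on this event. On it, $\langle\xi,\widehat v\rangle\le\frac32\rho$.

*Feasibility.* Let $v^\xi$ maximize $\langle\xi,v\rangle$ on $\mathcal C$. There is a point $v'$ on the segment $[v^-,v^+]$ such that $\bar v=\frac12(v^\xi+v')$ has the same coordinate sum as $v^0$. We have
$$\langle\xi,\bar v\rangle\ge\tfrac12\left(8\rho-\tfrac\rho4-\tfrac\rho4\right)\ge3\rho,\qquad \langle\xi,v^0\rangle\le\tfrac\rho4 .$$
Hence some point of $[v^0,\bar v]$ has inner product exactly $3\rho$ with $\xi$. It realizes $(q',q)$, so $e$ is feasible.

Meanwhile the bracket in (2) at $\widehat f$ is at least $3\rho/(4N)=3\mathfrak R/2048$. By averaging, there is a fixed $\xi$ for which $e$ is feasible and this bound holds with probability at least $11/16$.

**Case 2: $\mathfrak R<400\sqrt\eta$.**

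Let $\mathcal B$ be the closure of the convex set of pairs $(\ell(f,z),\ell(f,z'))$. Let $(x^-,y^-)\in\mathcal B$ minimize the first coordinate and $(x^+,y^+)\in\mathcal B$ the second. Assumption 2 gives $x^+-x^-\ge\chi$ and $y^--y^+\ge\chi$. So there is $p\in[\chi/2,1-\chi/2]$ for which $px+(1-p)y$ takes the same value at both points. Call that value $2q$. For small $s>0$, set
$$Q=\tfrac12[o_0]+\tfrac p2[z]+\tfrac{1-p}2[z'],\qquad Q'_\pm=Q\pm s([z]-[o_0]),\qquad q'_\pm=q\pm sx^\pm .$$

The point $(x^\pm,y^\pm)$ makes $e$ feasible in the corresponding population. The two brackets in (2) are $\pm s(x^\pm-\ell(f,z))$, and their sum is at least $s\chi$ for every $f$. The populations differ only in group 1, by $O(s)$ on atoms whose masses are bounded below. Lemma 2 with $s=c\sqrt\eta$ completes the proof. ∎

#### Proof of Theorem 1

**Upper bound.** Let $\widehat R_g$ be the full-sample empirical risk. By symmetrization and the bounded differences inequality, with probability at least $1-\delta$,
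$$\max_g\sup_f|\widehat R_g(f)-R_g(f)|\le2\mathfrak R+\sqrt{\frac{\log(2K/\delta)}{2n}}.$$
A finite convex function is Lipschitz on bounded sets. So any $\eta$-approximate minimizer of $W(\widehat{\mathbf R}(f))$ has regret $\lesssim\mathfrak R+\sqrt\eta$.

**Lower bound.** Since $W$ is continuous and not Paretian, there is $e\in(0,1)^K$ from which some increase in one coordinate strictly lowers $W$. Any $\lambda\in\partial W(e)$ is negative in that coordinate. For small $t>0$,
$$W(e)\ge W(e-t\mathbf 1)\ge W(e)-t\sum_g\lambda_g .$$
Thus $\sum_g\lambda_g\ge0$, and $\lambda$ also has a positive coordinate. When $e$ is feasible, the regret is at least
$$W(\mathbf R(\widehat f))-W(e)\ge\lambda\cdot(\mathbf R(\widehat f)-e).$$
Apply Proposition 1. ∎

The admissible points $e$ form an open set. For $K=2$ we may therefore choose $e$ off the diagonal and take $a_1,a_2$ small. The whole feasible set then lies strictly on one side of the diagonal, so the hard populations are group-skewed.

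### A.3 Proofs from Section 4

#### Proof of Lemma 1

First let $\alpha=1$. Let $\Delta$ be $\ell(f,\cdot)-\ell(f',\cdot)$ minus its $Q$-mean, and put $s^2=\mathbb E_Q\Delta^2$. If $s^2\le\eta$, the claim is immediate.

Otherwise put $\theta=\sqrt\eta/(4s)\le\frac14$ and $dQ_\pm=(1\pm\theta\Delta)\,dQ$. Since $|\Delta|\le2$, both densities are at least $\frac12$. Hence
$$n\,\mathrm{KL}(Q_+\|Q_-)\le8n\theta^2s^2=\tfrac12\log(1/\delta).$$
For every predictor, its risks under $Q_+$ and $Q_-$ sum to at least $2\inf R_Q$. On the other hand,
$$R_{Q_+}(f')+R_{Q_-}(f)=R_Q(f)+R_Q(f')-\theta s^2 .$$
So the two excess risks of every predictor sum to at least $\theta s^2-\mathrm{ex}_Q(f)-\mathrm{ex}_Q(f')$. By Lemma 2 this quantity is at most $2\mathfrak L$. Since $\theta s^2=s\sqrt\eta/4$, the claim follows.

For general $\alpha$, apply the case just proved to $D(Q,\alpha,0)$. This multiplies excess risks by $\alpha$, and the new variance is at least $\alpha s^2$. Divide by $\sqrt\alpha$. ∎

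#### A uniform guarantee for the menu

Write $\widehat R_\lambda=\lambda\cdot\widehat{\mathbf R}$ for the weighted hold-out risk.

**Lemma 3.** *With probability at least $1-\delta$, for every $\lambda$ in the simplex and every mixture $f$ of elements of $\mathcal M$,*
$$\mathrm{ex}_\lambda(f)\le\tfrac32\Big(\widehat R_\lambda(f)-\min_{\mathcal M}\widehat R_\lambda\Big)+C\varepsilon,\qquad\|\widehat{\mathbf R}(f)-\mathbf R(f)\|_\infty\le C\sqrt\eta.\tag{3}$$
*On the same event, for every $e\in\mathcal E(P)$ some mixture satisfies*
$$\mathbf R(f)\le e+C\varepsilon\mathbf 1.\tag{4}$$
*Here $C$ depends only on $K$.*

*Proof.* Fix a grid point $\lambda$. A block runs out with probability at most $\mathbb P(\mathrm{Bin}(n,a)>m)\le e^{-m/6}\le\delta$. Its output therefore has $\mathrm{ex}_\lambda\le\varepsilon/a\le C\varepsilon$, except with probability $2\delta\le\sqrt\delta$.

The blocks are independent, and the grid has at most $n^{2K}\le\delta^{-2K}$ points. So, except with probability $\delta^{T/2-2K}=\delta^2$, every grid point has some $f_\lambda\in\mathcal M$ with $\mathrm{ex}_\lambda(f_\lambda)\le C\varepsilon$.

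Condition on $\mathcal M$. For $f,f'\in\mathcal M$, the difference $\widehat R_\lambda(f)-\widehat R_\lambda(f')$ is an average of at least $n/2$ i.i.d. variables in $[-1,1]$. Writing $\Delta=\ell(f,\cdot)-\ell(f',\cdot)$, their variance is
$$\sum_g\lambda_g^2\,\mathrm{Var}_{P_g}\Delta\le\mathrm{Var}_{P_\lambda}\Delta .$$
There are at most $T^2\delta^{-6K}$ triples $(\lambda,f,f')$. By Bernstein's inequality, except with probability $\delta/3$, all these averages deviate from their means by at most $C\sqrt{\eta\,\mathrm{Var}_{P_\lambda}\Delta}+C\eta$. By Lemma 1 with a small constant $\alpha$, this is at most
$$\tfrac13\big(\mathrm{ex}_\lambda(f)+\mathrm{ex}_\lambda(f')\big)+C\varepsilon .$$
Taking $f'=f_\lambda$ gives
$$\widehat R_\lambda(f)-\min_{\mathcal M}\widehat R_\lambda\ge\widehat R_\lambda(f)-\widehat R_\lambda(f_\lambda)\ge\tfrac23\,\mathrm{ex}_\lambda(f)-C\varepsilon .$$
This inequality is affine in $f$, so it extends to mixtures. It extends to every $\lambda$, because each is within $\ell_1$ distance $K/n\le K\varepsilon$ of the grid.

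The second inequality in (3) holds except with probability $\delta/3$, by Hoeffding's inequality and a union bound.

Finally, (3) implies $\max_\lambda\min_{f\in\mathcal M}\lambda\cdot(\mathbf R(f)-e)\le C\varepsilon$. The minimax theorem gives (4). ∎

#### Proof of Theorem 2

**The term $\eta$ is absorbed by $\mathfrak L$.** Put $p=\eta/4$, and consider $D([z],p,0)$ and $D([z'],p,0)$. The two excess risks of any predictor sum to at least $p\chi$. Under either law, the sample consists only of $o_0$ with probability $(1-p)^n\ge\sqrt\delta>2\delta$. Given this sample, the output has excess risk at least $p\chi/2$ under one of the laws with probability at least $\frac12$. Hence $\mathfrak L\ge\chi\eta/8$, and $\varepsilon\asymp\mathfrak L$.

**Upper bounds.** Work on the event of Lemma 3, and let $e^*$ minimize $W$ on $\mathcal E(P)$. By (4) and monotonicity, some mixture has regret at most $C\varepsilon$. Selection on the hold-out set adds at most $C\sqrt\eta$.

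Now let $W$ be smooth. Put $\widehat e=\widehat{\mathbf R}(\widehat f)$ and $\lambda=\nabla W(\widehat e)\ge0$. By first-order optimality, $\widehat f$ minimizes $\lambda\cdot\widehat{\mathbf R}$ over mixtures. Applying (3) to the normalized weights gives
$$\lambda\cdot(\mathbf R(\widehat f)-e^*)\le C\varepsilon,$$
and this is trivial if $\lambda=0$. Smoothness and convexity give
$$W(\mathbf R(\widehat f))\le W(\widehat e)+\lambda\cdot(\mathbf R(\widehat f)-\widehat e)+C\eta,\qquad W(e^*)\ge W(\widehat e)+\lambda\cdot(e^*-\widehat e).$$
Subtracting, the regret is at most $C\varepsilon$.

**Lower bound for every Paretian preference.** Since $W$ is nonconstant, some interior point $e$ has a subgradient with $\lambda_g>0$ for some $g$. Given $Q$, set $P_g=D(Q,1-e_g,e_g)$, and give every other group $j$ the constant risk $e_j$. Data from this population can be simulated from $n$ draws of $Q$.

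By convexity, $W$ has slope at least $\lambda_g$ along the ray from $e$ in coordinate $g$. So the regret of $f$ is at least $\lambda_g(1-e_g)\,\mathrm{ex}_Q(f)$. Thus $\mathfrak M_W\gtrsim\mathfrak L$.

**Lower bound at a kink.**

*The preference.* Take two linearly independent subgradients at an interior point $e$. They are nonnegative. Scale each to sum to one, and relabel the groups so that the first coordinates differ. Let $p\in(0,1)$ be the average of these two first coordinates. The two subgradient inequalities give $c_1>0$ such that
$$W\big(e+(x,y,\dots,y)\big)\ge W(e)+c_1|x-y|\quad\text{whenever }px+(1-p)y\ge0.\tag{5}$$

*A nearly flat arc.* Let $\mathcal B$, $x^-$ and $y^+$ be as in Case 2 above. For $x\ge x^-$, define
$$\phi(x)=\min\{y:(x',y)\in\mathcal B,\ x'\le x\}.$$
This function is convex and nonincreasing, takes values in $[0,1]$, and equals $y^+$ for $x\ge1$. On $I=[x^-+\chi/4,\,x^-+\chi/2]$, Assumption 2 gives $\phi\ge y^++\chi/2$. Its slopes on $I$ therefore lie in $[-4/\chi,-\chi/2]$.

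Fix $\gamma>0$. By the pigeonhole principle, $I$ has a subinterval, of length depending only on $\gamma$ and $\chi$, on which the slopes vary by at most $\gamma$. Let $u$ be its midpoint and $-k$ a subgradient of $\phi$ at $u$.

*Two populations.* Give group 1 a law $D([z],\cdot,\cdot)$ and the other groups laws $D([z'],\cdot,\cdot)$, with parameters chosen so that $\mathbf R(f)=e+(x,y,\dots,y)$, where
$$x=\frac{a'k(\ell(f,z)-u)\pm s}{p},\qquad y=\frac{a'(\ell(f,z')-\phi(u))\mp s}{1-p}.$$
For a small constant $a'>0$ and small $s$, all atoms have mass bounded below, and the two populations differ by $O(s)$.

The subgradient inequality for $\phi$ gives $px+(1-p)y\ge0$ in both populations. For any $f$, the two values of $x-y$ differ by $2s/(p(1-p))\ge8s$. By (5), the two costs of $f$ sum to at least $2W(e)+8c_1s$.

On the other hand, consider the point of $\mathcal B$ attaining $\phi(u\mp s/(a'k))$. For small $s$ it gives $x\le0$ and $y\le\gamma s/(k(1-p))$. Since $W$ is Paretian and Lipschitz, a small constant $\gamma$ makes each optimal cost at most $W(e)+c_1s$.

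The two regrets thus sum to at least $6c_1s$. Lemma 2 with $s=c\sqrt\eta$ gives $\mathfrak M_W\gtrsim\sqrt\eta$. ∎

#### Proof of Theorem 3

Work on the event of Lemma 3, and let $C_K$ be its constant. Let $e$ minimize $W$ on $\mathcal E(P)$. By (4), some mixture has risk vector $p\le e+C_K\varepsilon\mathbf 1$. We claim that we can also ensure $|p_1-p_2|\le|e_1-e_2|$.

Suppose this fails, say with $p_2>p_1$. Let $p'$ be the risk vector of the menu element with the smallest true risk for group 2. Its excess risk for that group is at most $C_K\varepsilon$, so balance gives $p'_2\le p'_1$. Move $p$ toward $p'$ until $p_2-p_1=(e_2-e_1)_+$. The second coordinate does not increase. The first now satisfies
$$p_1=p_2-(e_2-e_1)_+\le e_1+C_K\varepsilon .$$
This proves the claim.

FA dominance gives $W(p)\le W(e+C_K\varepsilon\mathbf 1)\le W(e)+C\varepsilon$. Hold-out selection adds at most $C\sqrt\eta$. ∎

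### A.4 Proofs from Section 5

#### Proof of Theorem 4

**Preliminaries.** Put $b_t=A_t^{-1}\sum_g\lambda_g\Sigma_g\beta_g$. The objective in (1) diverges as $t\to\infty$ and as $A_t$ approaches a singular matrix, so its minimum is attained. Its derivative is $1-\|b_t\|^2-\mathrm{Tr}(VA_t^{-2})$.

Fix the minimizer $t$, and abbreviate $A=A_t$, $b=b_t$, $\mathrm{gap}=\mathrm{gap}(t)$ and $\kappa=\kappa(P)$. Then
$$\varrho^2:=1-\|b\|^2\ge\mathrm{Tr}(VA^{-2})>0,\quad\text{with equality in the first inequality if }t>0.\tag{6}$$
Completing the square gives
$$\mathrm{ex}(\beta)=\|\beta-b\|_A^2+t(1-\|\beta\|^2)-\mathrm{gap}.\tag{7}$$
Let $\beta^*$ be a minimizer on the ball, and write $u=\beta-\beta^*$. Dropping the middle term of (7) shows that every centered random vector $x$ satisfies
$$\mathbb E\max_{\|\beta\|\le1}\{2x^\top u-\mathrm{ex}(\beta)\}\le\mathrm{gap}+\mathrm{Tr}(\mathrm{Cov}(x)A^{-1}).\tag{8}$$

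**Upper bound with known covariances.** The vector $x=\sum_g\lambda_g\Sigma_g(\widehat\beta_g-\beta_g)$ is centered, with covariance
$$\sum_g\frac{\lambda_g^2\sigma_g^2}{n_g-d-1}\Sigma_g\preceq2V .$$
The estimator $\tilde\beta$ minimizes $R_\lambda(\beta)-2x^\top\beta$. So at $\tilde\beta$ we have $\mathrm{ex}\le2x^\top u$, and hence $\mathrm{ex}\le4x^\top u-\mathrm{ex}$. Applying (8) to $2x$ gives the bound $8\kappa$.

**Upper bound with unknown covariances.** Let $\Gamma=\sum_g\lambda_g(\widehat\Sigma_g-\Sigma_g)$, where $\widehat\Sigma_g$ is the sample second-moment matrix. Let $x$ be the centered $\lambda$-weighted sum of the groupwise sample means of $X(Y-X^\top\beta^*)$. By the Gaussian fourth-moment formula,
$$\mathrm{Cov}(x)\preceq\sum_g\frac{2\lambda_g^2R_g(\beta^*)}{n_g}\Sigma_g\preceq2SV .$$
At $\widehat\beta$ we have $\mathrm{ex}\le2x^\top u-u^\top\Gamma u$. Hence
$$\mathrm{ex}\le(6x^\top u-\mathrm{ex})+(-3u^\top\Gamma u-\mathrm{ex}).$$
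By (8), the first term has expected maximum at most $CS\kappa$.

For the second term, put $v_g=\Sigma_g^{1/2}u$. Then $u^\top\widehat\Sigma_gu=\|G_gv_g\|^2/n_g$ for a standard Gaussian matrix $G_g$. By Jensen's inequality, the expected maximum can only increase if we replace the centering $\mathbb E\|G_gv_g\|^2$ by $\|G'_gv_g\|^2$, for an independent copy $G_g'$. Now
$$\|G_gv\|^2-\|G'_gv\|^2=2\langle U_gv,U'_gv\rangle,$$
where $U_g,U'_g=(G_g\pm G'_g)/\sqrt2$ are independent standard Gaussian matrices.

Given $U'_g$, this is a centered Gaussian process. On $\|v\|\le2\|\Sigma_g\|^{1/2}$, its increment between $v$ and $v'$ has standard deviation
$$2\|U'_g(vv^\top-v'v'^\top)\|_F\le8\|U'_g\|\,\|\Sigma_g\|^{1/2}\|v-v'\| .$$

We use the Sudakov–Fernique inequality in the following form (Vitale, 2000): of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum. It lets us replace the quadratic process by $y^\top u$, where $y$ is conditionally centered Gaussian with covariance
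$$C\sum_g\frac{\lambda_g^2\|U'_g\|^2\|\Sigma_g\|}{n_g^2}\Sigma_g .$$
Since $\mathbb E\|U_g'\|^2\le5n_g$, we have $\mathrm{Cov}(y)\preceq CSV$. Another application of (8) completes part (a).

**Lower bound: reduction.** Put $\zeta=\sum_g\lambda_g\Sigma_g(\beta'_g-\beta_g)\sim N(0,V)$. Under $P'$, the objective is $R_\lambda(\beta)-2\zeta^\top\beta$ up to a constant. Define
$$F(x)=\max_{\|\beta\|\le1}\{2x^\top\beta-\mathrm{ex}(\beta)\},\qquad\Phi=\mathbb EF(\zeta).$$
The function $F$ is convex with $F(0)=0$, so $\Phi\ge0$. The gap of $P'$ at $t$ equals
$$\mathrm{gap}-F(\zeta)+2\zeta^\top b+\zeta^\top A^{-1}\zeta,$$
whose mean is $\kappa-\Phi\le\kappa$. This proves $\mathbb E\,\kappa(P')\le2\kappa$.

Let $\bar\zeta$ be the posterior mean of $\zeta$. Given the covariates, every estimator has average excess risk at least $\Phi-\mathbb EF(\bar\zeta)$, which is nonnegative by Jensen's inequality. Also given the covariates, $\bar\zeta$ is centered Gaussian with covariance
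$$\sum_g\frac{\lambda_g^2\sigma_g^2}{n_g}\Sigma_g^{1/2}B_g(I+B_g)^{-1}\Sigma_g^{1/2},\qquad B_g=\Sigma_g^{-1/2}\widehat\Sigma_g\Sigma_g^{-1/2}.$$

The Gaussian singular-value bound gives $\mathbb P(\|B_g\|>9)\le e^{-n_g/2}\le e^{-2}$. When both norms are at most 9, the covariance above is $\preceq0.9V$. Convexity then gives
$$\mathbb EF(\bar\zeta)\le\mathbb EF(\sqrt{0.9}\,\zeta)\le\sqrt{0.9}\,\Phi .$$
So the average excess risk is at least $(1-2e^{-2})(1-\sqrt{0.9})\Phi\ge\Phi/30$. It remains to show that $\Phi\ge\kappa/10-3\tau$.

**Lower bound: evaluating $\Phi$.** Regress $\zeta$ on the scalar $b^\top A^{-1}\zeta$. This gives $\zeta=\zeta'+\omega h$, where $h$ is deterministic, $\omega\sim N(0,1)$ is independent of $\zeta'$, and $b^\top A^{-1}\zeta'=0$. Take $h=0$ if $b=0$. Since $hh^\top\preceq V$, we have $h^\top A^{-1}h\le\tau$.

Put $w=A^{-1}\zeta'$, which is orthogonal to $b$, and $M=\|w\|_A^2$. By Jensen's inequality and (7),
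$$\Phi\ge\mathbb EF(\zeta')=\mathrm{gap}+\mathbb E\max_{\|\beta\|\le1}\Psi(\beta),$$
where
$$\Psi(\beta)=2\zeta'^\top(\beta-b)-\|\beta-b\|_A^2-t(1-\|\beta\|^2).$$
Let $\vartheta=\min(1,\varrho/\|w\|)$. Let $a_*$ be the least eigenvalue of $A$, with unit eigenvector $v_*$. There are three cases.

- If $\|w\|\ge\varrho$, the point $b+\vartheta w$ lies on the unit sphere and gives $\Psi=(2\vartheta-\vartheta^2)M\ge\vartheta M$.
- If $\|w\|<\varrho$ and $t=0$, the point $b+w$ gives $\Psi=M$.
- If $\|w\|<\varrho$ and $t>0$, the equation $\|b+w+sv_*\|^2=1$ has two real roots $s$ with product $\|w\|^2-\varrho^2$. The root of smaller modulus gives $\Psi=M-a_*s^2\ge M-a_*(\varrho^2-\|w\|^2)$.

Therefore
$$\Phi\ge\mathrm{gap}+\mathbb E[\vartheta M]-\mathbf 1\{t>0\}\,a_*\,\mathbb E(\varrho^2-\|w\|^2)_+.\tag{9}$$

We bound the two expectations in turn. By (6), $\mathbb E\vartheta^{-2}\le1+\mathbb E\|w\|^2/\varrho^2\le2$. The nonnegative Gaussian quadratic form $M$ satisfies $\mathbb EM^2\le3(\mathbb EM)^2$, so Hölder's inequality gives $(\mathbb E\sqrt M)^2\ge\mathbb EM/3$. By the Cauchy–Schwarz inequality,
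$$\mathbb E[\vartheta M]\ge\frac{(\mathbb E\sqrt M)^2}{\mathbb E\vartheta^{-1}}\ge\frac{\mathbb EM}5\ge\frac{\mathrm{Tr}(VA^{-1})-\tau}5 .$$

If $t>0$, equality in (6) gives
$$a_*(\varrho^2-\mathbb E\|w\|^2)=a_*\|A^{-1}h\|^2\le\tau .$$
Since $a_*A^{-2}\preceq A^{-1}$ and $\mathrm{Cov}(\zeta')\preceq V$, the matrix $a_*\mathrm{Cov}(w)$ has norm at most $\tau$ and trace at most $\kappa$. Thus $\mathrm{Var}(a_*\|w\|^2)\le2\tau\kappa$. The positive part of a centered variable has mean at most half its standard deviation. So the subtracted term in (9) is at most
$$\tau+\sqrt{\tau\kappa/2}\le\frac\kappa{10}+\frac94\tau .$$

Substituting into (9) gives
$$\Phi\ge\frac\kappa5-\frac\tau5-\frac\kappa{10}-\frac94\tau\ge\frac\kappa{10}-3\tau .\qquad∎$$
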